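# A Short Hardness Proof for Fairness-Aware Group Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao et al. state that choosing $K$ items for a group so as to maximize Least Misery fairness or Min-Max Ratio fairness is NP-hard. We prove this theorem by one short reduction from 3SAT, with one kind of user, one kind of item and no dummy items. The argument covers both fairness measures and both of their utility semantics at once. It holds when relevances are binary and every user likes exactly $K$ items, a restriction that the original proof announces but does not meet. The conflict graph behind the reduction is Karp's. The simplification is that taking equally many copies of its vertices meets the restriction with no further argument.

## 1 INTRODUCTION

A group recommender chooses one list for several people, such as a playlist for a party or a season of films for a club. A list that is good on average may offer nothing to some member. Xiao et al. [8] therefore measure the fairness of a list, for example by the smallest utility in the group or by the ratio of the smallest utility to the largest. Their main theorem [8, Theorem 3.4] says that both measures are NP-hard to maximize.

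Their proof sets out to establish this for 0/1 relevance matrices in which each row sums to the list length $K$. This is the natural case, since it arises whenever each user names her $K$ favourite items, and it is the Binary semantic of their experiments. We take the theorem in this strong form. The usual reductions, including theirs, produce rows of sum two or three. One can then pad the rows with dummy items and prove that the dummies do not help.

In this paper we remove that stage. A formula with $m$ clauses has $3m$ literal positions. Choosing one position per clause discards $2m$ of them, and a conflict always involves two positions. If each position has $m$ copies, then the number of discarded positions equals the number of copies in a conflict. We let this number be $K$.

Section 2 reviews earlier proofs and says in what sense ours is simpler. Section 3 gives the model and the proof. Section 4 treats Borda relevances and the number of items needed, and Section 5 concludes.

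## 2 RELATED WORK

### 2.1 Covering and Committee Selection

The combinatorial core of our proof is due to Karp [5]. Our conflict graph is the complement of the graph in his reduction from Satisfiability to Clique, and passing to the discarded vertices is his step from Clique to Node Cover. Copying vertices is also a standard device.

Covering problems are a familiar source of hardness in committee selection. LeGrand, Markakis and Mehta [6] use Vertex Cover for minimax approval voting, and we likewise treat edges as users. Hitting Set is used by Betzler, Slinko and Uhlmann [2] for minimax representation, and by Henzinger et al. [4, Lemma 20] for maximin cohort selection.

Least Misery with exactly $K$ liked items per user is the egalitarian Bloc rule, whose complexity is studied by Aziz et al. [1]. We claim no priority for the hardness of this case, and we have not compared their proof with ours.

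### 2.2 Group Recommendation

The proof in [8] has an item for each literal, a user for each variable and a user for each clause. This is the standard variable-pair reduction to Hitting Set (see, e.g., [7, Section 2.3]). It shows that Least Misery is hard for unrestricted binary matrices. The ratio is not treated explicitly, although it follows easily.

The shortest argument we know for unrestricted matrices is the one underlying [2, 4, 6]: use the incidence matrix of a Hitting Set or Vertex Cover instance as the relevance matrix. This takes one sentence, and we do not claim to shorten it. However, asking for positive Least Misery fairness *is* the Hitting Set problem, so that sentence leaves all the work to the citation. It also does not give rows of sum $K$.

We therefore compare complete proofs of the strong form, starting from 3SAT. The simplest one we can assemble from these arguments reduces 3SAT to a covering problem, pads each row with private dummy items, and shows that a solution can do without them. Ours is simpler in three ways. First, a single rule defines all users and a single rule defines all items. Second, there is no padding, because the row sums are correct from the start. Third, a satisfying assignment is read directly from any list of positive fairness, with no exchange step and no cases. The saving is modest, since the earlier arguments are already short.

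## 3 MODELING AND HARDNESS

### 3.1 Individual Utility and Fairness

We use the model of [8]. An instance consists of a group $g$, a set of items, relevances $rel(u,i)\in[0,rel_{max}]$ and an integer $K$. A *recommendation* is a set $I$ of exactly $K$ items. We write $I(u,K)$ for a set of $K$ items most relevant to $u$.

**Definition 3.1. Individual Utility.** The Average and Proportionality utilities of user $u$ are, respectively,

$$U(u,I)=\frac{\sum_{i\in I}rel(u,i)}{K\cdot rel_{max}},\qquad U(u,I)=\frac{\sum_{i\in I}rel(u,i)}{\sum_{i\in I(u,K)}rel(u,i)}.$$

**Definition 3.2. Fairness.** Least Misery and Min-Max Ratio fairness are

$$F_{LM}(g,I)=\min_{u\in g}U(u,I),\qquad F_M(g,I)=\frac{\min_{u\in g}U(u,I)}{\max_{u\in g}U(u,I)}.$$

Relevances are *binary* if they lie in $\{0,1\}$ and $rel_{max}=1$. We then say that $u$ *likes* $i$ when $rel(u,i)=1$.

### 3.2 The Reduction

The only external result we use is the NP-hardness of 3SAT [3, 5]: deciding whether a conjunction of $m\ge1$ clauses, each a disjunction of three literals, is satisfiable. Literals and clauses may repeat.

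**Theorem 3.3.** *Under either utility semantic, maximizing $F_{LM}$ and maximizing $F_M$ are NP-hard, with the group and $K$ part of the input. This holds even if relevances are binary and every user likes exactly $K$ items. For such instances and either measure, it is NP-hard to distinguish optimum at least $1/K$ from optimum $0$.*

*Proof.* Take a 3SAT formula with $m$ clauses, and let $P$ be the set of its $3m$ literal positions. Two distinct positions *conflict* if they lie in the same clause or hold complementary literals. Set $K=2m$.

- The items are $m$ copies $p_1,\dots,p_m$ of each position $p\in P$.
- The users are the conflicting pairs $\{p,q\}$. Each likes exactly the copies of $p$ and of $q$.

The construction takes polynomial time. Every user likes $2m=K$ items, so under both semantics her utility is the number of recommended items she likes, divided by $K$. Every item is liked by someone, so the largest utility always lies in $(0,1]$. Hence $F_M\ge F_{LM}$, and the two measures vanish together.

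**Satisfiable $\Rightarrow$ fairness at least $1/K$.** Fix a satisfying assignment, and choose in each clause one position holding a true literal. Recommend the first copies of the other $2m$ positions. No two chosen positions conflict, so every user likes a recommended item. Thus $F_M\ge F_{LM}\ge 1/K$.

**Positive fairness $\Rightarrow$ satisfiable.** Let $I$ have positive fairness. Since $|I|=2m$, at least $m$ positions have no copy in $I$. No two of them conflict, because such a pair would be a user with utility $0$. So they lie one in each clause and hold no complementary literals. Making their literals true satisfies the formula. $\square$

The proof in [8] also mentions an even number of columns. Our $3m^2$ columns meet this condition if we first repeat a clause when $m$ is odd. Figure 1 shows an example.

| User | $a_1a_2$ | $b_1b_2$ | $c_1c_2$ | $d_1d_2$ | $e_1e_2$ | $f_1f_2$ | Utility |
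|---|---|---|---|---|---|---|---|
| $\{a,b\}$ | 1 1 | 1 1 | | | | | 1/4 |
| $\{a,c\}$ | 1 1 | | 1 1 | | | | 1/4 |
| $\{b,c\}$ | | 1 1 | 1 1 | | | | 2/4 |
| $\{d,e\}$ | | | | 1 1 | 1 1 | | 1/4 |
| $\{d,f\}$ | | | | 1 1 | | 1 1 | 2/4 |
| $\{e,f\}$ | | | | | 1 1 | 1 1 | 1/4 |
| $\{a,d\}$ | 1 1 | | | 1 1 | | | 1/4 |
| $\{b,e\}$ | | 1 1 | | | 1 1 | | 1/4 |

**Figure 1:** The instance for $(x_1\vee x_2\vee x_3)\wedge(\neg x_1\vee\neg x_2\vee x_4)$, with positions $a,\dots,f$ from left to right and $K=4$. Blank entries are zero. Choosing $a$ and $e$ gives $I=\{b_1,c_1,d_1,f_1\}$, with $F_{LM}=1/4$ and $F_M=1/2$.

## 4 FURTHER PROPERTIES OF THE REDUCTION

The proof of Theorem 3.3 does not depend on this section.

### 4.1 Borda Relevance and Approximation

The experiments in [8] also use a Borda semantic. Each user gives the scores $0,1,\dots,K-1$ to the $K$ items on her list, and $0$ to all other items.

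**Corollary 4.1.** *Fix the Binary or the Borda semantic, either utility, and $F\in\{F_{LM},F_M\}$. Deciding whether some recommendation has $F>0$ is NP-hard. Hence, unless P = NP, no polynomial-time algorithm always attains a positive fraction of the optimum.*

*Proof.* The Binary case is Theorem 3.3. For Borda, assume $m\ge2$ by repeating a clause. Keep the same users and items, and let each user's list consist of the items she liked. She gives score $0$ to an $m$-th copy on her list and assigns the other scores arbitrarily. For a clause with positions $p,q,r$, we require the users $\{p,q\},\{q,r\},\{r,p\}$ to give that score $0$ to $p_m,q_m,r_m$, respectively. Every item then has positive relevance for someone, so $F_M$ is always defined.

The first direction of the proof recommends only first copies, which have positive scores on every list containing them. It therefore gives $F>0$. The second direction uses only that items outside a user's list have relevance $0$, so it is unchanged.

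Finally, an algorithm attaining a positive fraction of the optimum would return a list with $F>0$ exactly when the formula is satisfiable. $\square$

### 4.2 The Number of Items

One might hope to obtain rows of sum $K$ with only $O(K)$ items, using neither copies nor dummies. A standard union bound shows that optimum $0$ would then require exponentially many users.

**Proposition 4.2.** *Consider a binary instance with $n$ users and $N$ items in which every user likes exactly $K$ items. If every recommendation has $F_{LM}=0$, then $N\ln n\ge K^2$.*

*Proof.* A uniformly random recommendation misses all the items liked by a given user with probability

$$\binom{N-K}{K}\Big/\binom{N}{K}\le\left(1-\frac KN\right)^K\le e^{-K^2/N}.$$

By assumption this always happens for some user, so $1\le ne^{-K^2/N}$. $\square$

The matrix of [8] has $N=2K$ columns, where $K$ is the number of variables. With those columns and rows of sum $K$, optimum $0$ requires at least $e^{K/2}$ users. With a number of users polynomial in $K$, it requires $\Omega(K^2/\log K)$ items. Our construction has $O(K^2)$ users and $3K^2/4$ items, which is within a logarithmic factor of this bound.

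## 5 CONCLUSION

We proved the hardness theorem of [8] directly from 3SAT, for both fairness measures and both utility semantics, with binary rows of sum exactly $K$. The users are the edges of Karp's conflict graph and the items are copies of its vertices. With as many copies as there are clauses, each user's list has the same length as the recommendation, so no padding argument is needed.

## REFERENCES

[1] H. Aziz, P. Faliszewski, B. Grofman, A. Slinko, and N. Talmon. Egalitarian committee scoring rules. In *IJCAI*, pages 56–62, 2018.

[2] N. Betzler, A. Slinko, and J. Uhlmann. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research*, 47:475–519, 2013.

[3] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, pages 151–158, 1971.

[4] M. Henzinger, C. Peale, O. Reingold, and J. H. Shen. Leximax approximations and representative cohort selection. arXiv:2205.01157, 2022.

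[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[6] R. LeGrand, E. Markakis, and A. Mehta. Some results on approximating the minimax solution in approval voting. In *AAMAS*, 2007.

[7] Z. Sheng and M. Xiao. A near-linear element-kernel for $d$-Hitting Set. arXiv:2609.06512, 2026.

[8] Lin Xiao, Zhang Min, Zhang Yongfeng, Gu Zhaoquan, Liu Yiqun, and Ma Shaoping. Fairness-aware group recommendation with Pareto-efficiency. In *RecSys*, 2017. doi:10.1145/3109859.3109887.
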